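# A Short Proof of Convergence for Alternating Bregman Minimization, with Applications to Proximity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inconsistent convex feasibility problem can be replaced by the minimization of a *proximity function*, a sum of Bregman distances to the given sets. Byrne and Censor derived algorithms for this purpose from a convergence theorem for alternating minimization between two closed convex sets. We give a short, self-contained proof for their setting of separable distances extended to the boundary of the zone. One identity yields the three-point property and, for jointly convex distances, the four-point property. No Hessians, variational inequalities or continuity of projections are used.

Given these two properties, a minimizing pair and a starting point at finite distance from its first member, the first sequence of iterates converges. Every cluster point of the second sequence forms a minimizing pair with the limit. The second sequence converges if its minimization is single-valued at that limit, or if the distance is jointly convex and both sets meet the zone. An example shows that some such condition, which the original statement omits, is necessary.

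# 1 Introduction

Suppose that the constraints on a vector $x\in R^J$ are described by closed convex sets $C_1,\dots,C_I$. Noisy data can leave these sets without a common point. One then minimizes one of the proximity functions

$$F(x)=\sum_{i=1}^I\min_{z\in C_i}D_i(z,x),\qquad \tilde F(x)=\sum_{i=1}^I\min_{z\in C_i}D_i(x,z),\tag{1.1}$$

possibly over a further closed convex set $\Omega$. Each $D_i$ is a Bregman distance [3], that is, a function $f(p)-f(q)-\langle\nabla f(q),p-q\rangle$ with $f$ strictly convex on an open convex set called its *zone*. A minimizer may lie on the boundary of the zone, where the distance can be discontinuous or infinite.

Censor and Elfving [7] treated the consistent case in the product space of Pierra [15]. Byrne and Censor [5] treated the inconsistent case by the alternating minimization method of Csiszár and Tusnády [10]. Their main theorem is [5, Theorem 3.1], which they apply to four algorithms in [5, Section 4]. The journal version [6] admits nonseparable distances but obtains convergence only when the minimizer is unique or the minimum is zero; see [8, Section 2.9]. Our subject is the statement in [5], which has neither restriction.

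The proof in [5] has three separate ingredients. The three-point property comes from Bregman's inequality for projections. The four-point property is a lemma of Eggermont and LaRiccia [11], proved by differentiating the distance in both variables at an interior pair. The passage to the limit rests on two appendices on boundary behavior, including a continuity theorem for projections. Among later treatments, Bauschke, Combettes and Noll [2] allow general convex penalties, but work with twice differentiable Legendre functions and solutions inside the zone. Byrne [4] and Léger and Aubin-Frankowski [12] obtain convergence of the objective values from a five-point inequality. In [12] that inequality is derived, for smooth costs, from a curvature condition. For Bregman distances the condition reflects the same affine structure that we use.

We replace all three ingredients by one tool, the *Jensen gap* of $f$. The distance is an increasing limit of scaled gaps, so it is lower semicontinuous. The gap also satisfies a *compensation identity*, valid on the whole closed zone, from which each of the two properties follows by one chain of inequalities. The complete argument consists of Lemma 2.1, Lemma 3.1 and the proof of Theorem 3.1.

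The tool itself is known. For relative entropy, the identity and its use for Pythagorean inequalities go back to Topsøe [16]. See Banerjee et al. [1] for its Bregman form and Nielsen and Boltz [13] for the limit formula. The closing monotonicity argument is that of [10]. What we have not found elsewhere is the derivation of the four-point property from the identity, together with Theorem 3.2 and Example 5.1.

Two points in the statements of [5] need care.

1. Theorem 3.1 of [5] asserts that both sequences converge, but its proof treats only the first. If the "argmin" maps are understood to be single-valued throughout, our Theorem 3.1 gives the whole assertion. If they are single-valued only along the iteration, the assertion about the second sequence is false, as is the convergence claim for [5, Algorithm 4.3]; see Example 5.1. Theorem 3.2 locates the only possible obstruction for jointly convex distances.
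2. The finiteness condition on the starting point, [5, Assumption 3.2], must be retained for the four algorithms; see Example 5.2.

# 2 The compensation identity for extended Bregman distances

We use the extended Bregman functions of [5]. For $j=1,\dots,n$, let $V_j$ be a nonempty open interval. Let $g_j:\overline V_j\to R$ be continuous and strictly convex, and continuously differentiable on $V_j$. At a finite endpoint, $g_j'$ denotes the one-sided derivative, which is also the one-sided limit of $g_j'$. We call the endpoint *steep* if this derivative is infinite. For $s,u\in\overline V_j$ put

$$d_j(s,u)=g_j(s)-g_j(u)-g_j'(u)(s-u),$$

with $\infty\cdot0=0$. For steep $u$, this equals $0$ if $s=u$ and $+\infty$ otherwise. As part of the definition in [5], the level sets of $d_j(s,\cdot)$ are required to be bounded for every $s\in\overline V_j$. Set

$$S=\prod_jV_j,\qquad f(p)=\sum_jg_j(p_j),\qquad D(p,q)=\sum_jd_j(p_j,q_j).$$

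We call $D$ *jointly convex* if it is convex on $\overline S\times\overline S$. Convexity on $S\times S$ is enough, since for fixed $w\in S$ the value $D(p,q)$ is the limit of $D((1-\epsilon)p+\epsilon w,(1-\epsilon)q+\epsilon w)$ as $\epsilon\downarrow0$.

For $p,\bar p\in\overline S$ and $0<t<1$, write $p_t=(1-t)\bar p+tp$ and define the scaled Jensen gap

$$E_t(p,\bar p)=\frac{(1-t)f(\bar p)+tf(p)-f(p_t)}{t}.$$

**Lemma 2.1** *Let $p,\bar p,q\in\overline S$.*

*(a) $E_t(p,\bar p)$ increases to $D(p,\bar p)$ as $t\downarrow0$. Hence $D$ is nonnegative and lower semicontinuous on $\overline S\times\overline S$, and vanishes exactly on the diagonal.*

*(b) The following identity holds in $[0,+\infty]$:*

$$(1-t)D(\bar p,q)+tD(p,q)=D(p_t,q)+tE_t(p,\bar p).\tag{2.1}$$

*(c) $D(p,r)\to0$ as $r\to p$ in $\overline S$.*

**Proof:** All three statements reduce to one coordinate, so we drop the index $j$.

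(a) We have $E_t(p,\bar p)=g(p)-g(\bar p)-(g(p_t)-g(\bar p))/t$, and the difference quotient decreases to $g'(\bar p)(p-\bar p)$. Each $E_t$ is continuous, vanishes on the diagonal, and is positive off it by strict convexity. A supremum of continuous functions is lower semicontinuous.

(b) If $q$ is not steep, $d(\cdot,q)$ differs from $g$ by an affine function, so the two have the same Jensen gap. If $q$ is steep, both sides are $0$ when $p=\bar p=q$, and both are $+\infty$ otherwise.

(c) For $r\ne p$ close to $p$, both $r$ and $2r-p$ lie in $V$. Convexity gives $g'(r)(r-p)\le g(2r-p)-g(r)$, so

$$0\le d(p,r)\le g(p)-2g(r)+g(2r-p)\to0.\qquad∎$$

The reflection used in (c) is a known device; see Pauwels [14].

The level sets of $d_j(\cdot,u)$ are also bounded, since this function is convex and vanishes only at $u$. By (a), therefore, $D$ attains its minimum in either variable over any nonempty closed subset of $\overline S$.

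# 3 The alternating minimization method

Let $\mathcal P$ and $\mathcal Q$ be nonempty closed convex subsets of $\overline S$. Sets not contained in $\overline S$ are first intersected with it.

**Algorithm 3.1**
**Initialization:** Choose $q^0\in\mathcal Q$.
**Iterative Step:** Let $p^{k+1}$ be any minimizer of $D(\cdot,q^k)$ over $\mathcal P$. Then let $q^{k+1}$ be any minimizer of $D(p^{k+1},\cdot)$ over $\mathcal Q$.

**Assumption 3.1** Some pair $(\hat p,\hat q)$ minimizes $D$ over $\mathcal P\times\mathcal Q$, and $D(\hat p,q^0)<+\infty$.

Write $m=D(\hat p,\hat q)$. The values

$$D(p^1,q^0)\ge D(p^1,q^1)\ge D(p^2,q^1)\ge\cdots$$

are at most $D(\hat p,q^0)$, so they are finite and decrease to a limit $\mu\ge m$.

**Definition 3.1** *The iteration has the three-point property (3PP) and the four-point property (4PP), respectively, if for all $p\in\mathcal P$ and $q\in\mathcal Q$,*

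$$D(p,p^{k+1})+D(p^{k+1},q^k)\le D(p,q^k)\qquad(k\ge0),$$

$$D(p,q^k)\le D(p,p^k)+D(p,q)\qquad(k\ge1).$$

The next lemma shows that the 3PP always holds and that joint convexity gives the 4PP.

**Lemma 3.1** *Let $\bar p\in\mathcal P$ and $\bar q\in\mathcal Q$, with $\delta=D(\bar p,\bar q)$ finite.*

*(a) If $\bar p$ minimizes $D(\cdot,\bar q)$ over $\mathcal P$, then $D(p,\bar p)+\delta\le D(p,\bar q)$ for all $p\in\mathcal P$.*

*(b) If $D$ is jointly convex and $\bar q$ minimizes $D(\bar p,\cdot)$ over $\mathcal Q$, then $D(p,\bar q)\le D(p,\bar p)+D(p,q)$ for all $p\in\overline S$ and $q\in\mathcal Q$.*

**Proof:** Put $p_t=(1-t)\bar p+tp$, $q_t=(1-t)\bar q+tq$ and $E_t=E_t(p,\bar p)$.

(a) Minimality and (2.1) give

$$\delta+tE_t\le D(p_t,\bar q)+tE_t=(1-t)\delta+tD(p,\bar q).$$

Thus $E_t+\delta\le D(p,\bar q)$. Let $t\downarrow0$.

(b) Minimality, (2.1) and joint convexity, in that order, give

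$$\begin{aligned}(1-t)\delta+tD(p,q_t)&\le(1-t)D(\bar p,q_t)+tD(p,q_t)\\&=D(p_t,q_t)+tE_t\\&\le(1-t)\delta+tD(p,q)+tE_t.\end{aligned}$$

Thus $D(p,q_t)\le D(p,q)+D(p,\bar p)$. Let $t\downarrow0$ and use lower semicontinuity. ∎

We can now prove the convergence theorem.

**Theorem 3.1** *Let Assumption 3.1 hold, and suppose that the iteration has the 4PP, as it does when $D$ is jointly convex. Then $\{p^k\}$ converges to a point $p^*$, the sequence $\{q^k\}$ is bounded, and $(p^*,q^*)$ minimizes $D$ over $\mathcal P\times\mathcal Q$ for every cluster point $q^*$ of $\{q^k\}$. In particular, $\{q^k\}$ converges if $D(p^*,\cdot)$ has only one minimizer over $\mathcal Q$.*

**Proof:** For every minimizing pair $(p,q)$, the 3PP and 4PP give

$$D(p,p^{k+1})+\mu\le D(p,q^k)\le D(p,p^k)+m\qquad(k\ge1).\tag{3.1}$$

Apply this to $(\hat p,\hat q)$. By the 3PP, $D(\hat p,p^1)\le D(\hat p,q^0)<+\infty$. The nonnegative numbers $D(\hat p,p^k)$ then drop by at least $\mu-m\ge0$ at every step, so $\mu=m$. Moreover, $D(\hat p,p^k)$ and $D(\hat p,q^k)$ are bounded, and hence so are $\{p^k\}$ and $\{q^k\}$.

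Let $(p^*,q^*)$ be a cluster point of $\{(p^k,q^k)\}$. Lower semicontinuity gives $D(p^*,q^*)\le\mu=m$, so this pair is minimizing. By (3.1), $D(p^*,p^k)$ is nonincreasing. By Lemma 2.1(c) it tends to zero along a subsequence, hence along the whole sequence. Every cluster point $p'$ of $\{p^k\}$ therefore satisfies $D(p^*,p')=0$, and so $p^k\to p^*$. Finally, every cluster point of $\{q^k\}$ now forms with $p^*$ a cluster point of the pairs. ∎

**Remark 3.1** Theorem 3.1 also holds for a nonseparable Bregman function in the standard sense [9, Chapter 2], provided the iterates stay in $S$ and $D$ is defined on $\overline S\times\overline S$ as $\sup_tE_t$. The proof is unchanged. Identity (2.1) is then needed only for $q\in S$, where $D(\cdot,q)-f$ is affine. Lemma 2.1(c) and the boundedness of level sets are needed only for second arguments in $S$, where they are part of the standard definition.

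We return to separable distances and supply the step missing from [5], the convergence of $\{q^k\}$. Call a coordinate $j$ *pinned* if $V_j$ has a steep endpoint $c$ such that $p_j=c$ for every $(p,q)\in\mathcal P\times\mathcal Q$ with $D(p,q)<+\infty$.

**Theorem 3.2** *Let $D$ be jointly convex and let Assumption 3.1 hold. Then $\{q_j^k\}$ converges for every coordinate $j$ that is not pinned. In particular, $\{q^k\}$ converges if $\mathcal P$ and $\mathcal Q$ both meet $S$.*

**Proof:** Suppose that $\{q^k_j\}$ does not converge. By Theorem 3.1 there are minimizing pairs $(p^*,a)$ and $(p^*,b)$ with $a_j\ne b_j$. The segment between them consists of minimizing pairs, so we may assume $a_j,b_j\in V_j$. Put $c=p_j^*$.

Let $p$ be $p^*$ with its $j$th coordinate changed to $s\in V_j$. Lemma 3.1(b), applied with $(\bar q,q)=(a,b)$ and then $(b,a)$, gives

$$|g_j'(a_j)-g_j'(b_j)|\,|s-c|=|D(p,a)-D(p,b)|\le D(p,p^*)=d_j(s,c).$$

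If $g_j'(c)$ were finite, the right side would be $o(|s-c|)$ as $s\to c$. This is impossible because $g_j'$ is strictly increasing. So $c$ is a steep endpoint.

Now take any $(p,q)\in\mathcal P\times\mathcal Q$ with $D(p,q)$ finite. Put $p_t=(1-t)p^*+tp$ and $q_t=(1-t)a+tq$, and let $e_t$ be the $j$th summand of $E_t(p,p^*)$. The functions $d_j(s,\cdot)$ are convex and finite on $V_j$, hence Lipschitz near $a_j$. So (2.1) in coordinate $j$ gives, as $t\downarrow0$,

$$d_j(p_{t,j},q_{t,j})+te_t=(1-t)d_j(c,q_{t,j})+t\,d_j(p_j,q_{t,j})=d_j(c,a_j)+O(t).$$

For $l\ne j$, joint convexity gives $d_l(p_{t,l},q_{t,l})\le d_l(p_l^*,a_l)+t\,d_l(p_l,q_l)$. Adding over all coordinates,

$$m+te_t\le D(p_t,q_t)+te_t\le m+O(t).$$

Thus $d_j(p_j,c)=\lim e_t$ is finite, which forces $p_j=c$. Hence $j$ is pinned.

If $\mathcal P$ and $\mathcal Q$ both meet $S$, a pair of points of $S$ shows that no coordinate is pinned. ∎

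# 4 The main results for proximity functions

Let $D_1,\dots,D_I$ be jointly convex distances of the kind defined in Section 2, with zones $S_i\subseteq R^J$ and scalar summands $d_{ij}$. Assume that $C_i\cap\overline S_i\neq\emptyset$, and take the minima in (1.1) over these sets. Let $P_i(x)$ and $\tilde P_i(x)$ denote points attaining the $i$th minimum in $F(x)$ and $\tilde F(x)$, respectively. We minimize over $X=\Omega\cap\bigcap_i\overline S_i$.

In the product space $(R^J)^I$ put

$$D(v,w)=\sum_iD_i(v_i,w_i),\qquad \mathcal C=\prod_i(C_i\cap\overline S_i),\qquad \mathcal H=\{h(x)\mid x\in X\},$$

where $h(x)=(x,\dots,x)$. Then $D$ is again a jointly convex distance as in Section 2, and

$$F(x)=\min_{v\in\mathcal C}D(v,h(x)),\qquad \tilde F(x)=\min_{v\in\mathcal C}D(h(x),v).\tag{4.1}$$

The two algorithms below are Algorithms 4.3 and 4.4 of [5]. For $\Omega=R^J$ they are Algorithms 4.1 and 4.2 of [5], whose steps are written there as the stationarity equations of the convex problems below.

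## 4.1 The case $\mathcal P=\mathcal C$, $\mathcal Q=\mathcal H$

**Algorithm 4.1**
**Initialization:** Choose $x^0\in X$ with $F(x^0)<+\infty$.
**Iterative Step:** Let $x^{k+1}$ minimize $\sum_iD_i(P_i(x^k),x)$ over $x\in X$.

**Theorem 4.1** *Suppose that $F$ has a minimizer $\hat x$ over $X$ with $\sum_iD_i(P_i(\hat x),x^0)<+\infty$. Every minimizer satisfies this condition if $x^0\in\bigcap_iS_i$. Then $\{x^k\}$ is bounded and all its cluster points minimize $F$ over $X$. The sequence converges in each of the following cases:*

*(a) $\Omega=R^J$ and each step determines $x^{k+1}$ uniquely;*

*(b) $\Omega$ meets $\bigcap_iS_i$, and $C_i$ meets $S_i$ for at least one $i$;*

*(c) $D(p,\cdot)$ has a unique minimizer over $\mathcal H$ for each $p\in\mathcal C$ for which the minimum is finite.*

**Proof:** This is Algorithm 3.1 with $q^k=h(x^k)$ and $p^{k+1}=(P_i(x^k))_i$. By (4.1), Assumption 3.1 holds. Theorem 3.1 gives the assertion about cluster points, and also case (c).

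If $\{x_j^k\}$ does not converge, Theorem 3.2 shows that the coordinates $(i,j)$ are pinned for all $i$. In case (b) this is impossible, because there is a pair $(v,h(x))\in\mathcal C\times\mathcal H$ at finite distance with $v_i\in S_i$ for some $i$.

In case (a), pinning makes each $(P_i(x^k))_j$ a constant $c_i$ independent of $k$. Since $X$ is a box, the step separates by coordinates. So for every $k$, $x_j^{k+1}$ is the unique minimizer of the same function $\sum_id_{ij}(c_i,\cdot)$ over the same interval. The sequence $\{x_j^{k+1}\}$ is therefore constant, a contradiction. ∎

## 4.2 The case $\mathcal P=\mathcal H$, $\mathcal Q=\mathcal C$

**Algorithm 4.2**
**Initialization:** Choose $x^0\in X$ with $\tilde F(x^0)<+\infty$.
**Iterative Step:** Let $x^{k+1}$ minimize $\sum_iD_i(x,\tilde P_i(x^k))$ over $x\in X$.

**Theorem 4.2** *Suppose that $\tilde F$ has a minimizer $\hat x$ over $X$ with $\sum_iD_i(\hat x,\tilde P_i(x^0))<+\infty$. Every minimizer satisfies this condition if $x^0\in\bigcap_iS_i$. Then $\{x^k\}$ converges to a minimizer of $\tilde F$ over $X$.*

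**Proof:** This is Algorithm 3.1 with $p^k=h(x^k)$ and $q^k=(\tilde P_i(x^k))_i$, so (4.1) and Theorem 3.1 apply. If $x^0\in\bigcap_iS_i$, Lemma 3.1(b) gives

$$D(h(\hat x),q^0)\le D(h(\hat x),h(x^0))+\tilde F(\hat x)<+\infty.\qquad∎$$

# 5 The role of the hypotheses

Below, $KL$ is the Kullback–Leibler distance, generated by $u\log u$. Recall that $KL(0,u)=u$.

**Example 5.1 (The second sequence can diverge)** Take $g_1(u)=u^2$ on $R$ and $g_2(u)=g_3(u)=u\log u$ on $[0,+\infty)$, so that $D$ is jointly convex. Let $\mathcal P=R\times\{0\}\times\{0\}$. Let $\mathcal Q\subset S$ be the convex hull of the compact set consisting of $(0,3,1)$, $(0,1,3)$ and the points

$$z^k=\big(2^{-k},\;2+4^{-k}+(-1)^k,\;2-(-1)^k\big),\qquad k\ge0.$$

All these points satisfy $q_2+q_3=4+q_1^2$. By strict convexity of $q_1^2$, we have $q_2+q_3\ge4+q_1^2$ on $\mathcal Q$, and the only point of $\mathcal Q$ with $q_1=2^{-k}$ giving equality is $z^k$. For $q\in\mathcal Q$,

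$$D((s,0,0),q)=(s-q_1)^2+q_2+q_3\ge(s-q_1)^2+q_1^2+4,$$

and the right side is smallest exactly at $q_1=s/2$.

Starting from $q^0=z^0$, every step thus has a unique solution, namely $p^{k+1}=(2^{-k},0,0)$ and $q^{k+1}=z^{k+1}$. The minimum value $4$ is attained and Assumption 3.1 holds, yet $\{q^k\}$ has two cluster points. With $I=1$, $C_1=\mathcal P$ and $\Omega=\mathcal Q$, this is also a divergent run of [5, Algorithm 4.3].

Without joint convexity, the same failure occurs inside the zone. Redefine $g_2$ and $g_3$ to be $(u^2-1)/2$ for $u\le1$, so that $S=R^3$. This lowers $D$ by $1$ on $\mathcal P\times\mathcal Q$ and leaves it unchanged on $\mathcal P\times\mathcal P$. The iterates, the 3PP and the 4PP are all unaffected.

**Example 5.2 (The starting point is not arbitrary)** Take $I=J=2$, $D_1=D_2=KL$, $\Omega=R^2$, $C_1=\{x\mid x_1+x_2=2\}$ and $C_2=\{x\mid x_1=1\}$. The point $x^0=(1,0)$ has $F(x^0)<+\infty$. Algorithm 4.1 produces the projections $(2,0)$ and $(1,0)$ at every step, so $x^k=(3/2,0)$ for $k\ge1$. But $F(3/2,0)>0=F(1,1)$.

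**Example 5.3 (The step need not be unique)** Take $J=1$, $I=2$, $\Omega=R$, $D_1(s,u)=KL(s,u)$, $D_2(s,u)=KL(1-s,1-u)$, $C_1=\{0\}$ and $C_2=\{1\}$. The function minimized in Algorithm 4.1 is identically $1$ on $X=[0,1]$, so every sequence in $[0,1]$ is admissible. The uniqueness in Theorem 4.1(a) therefore cannot be omitted.
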